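# An elementary proof of validity for the multivariate Askey covariance model

Claude

*Autonomous unpublished manuscript*

**Abstract** Porcu, Daley, Buhmann and Bevilacqua (2013) proved that a suitably normalized matrix of truncated powers $c_{ij}(1-\|x\|)_+^{\nu+\mu_{ij}}$ is a covariance function on $\mathbb R^d$. Their conditions are that $\nu\ge \frac12 d+2$, that $[c_{ij}]$ is symmetric and diagonally dominant with nonnegative diagonal, and that $\mu_{ii}\le\mu_{ij}=\mu_{ji}$. Their proof takes $\mu_{ij}\ge0$ and rests on Askey's theorem. We give a short, self-contained proof for all $\mu_{ij}>-1$. It exhibits $(1-\|x\|)_+^{d/2+1}$ as the weighted volume of the overlap of a fixed set with its translate, so that the relevant quadratic form is the integral of a nonnegative function. All dimensions are treated at once, without Fourier or Laplace transforms, Bessel functions or multiply monotone functions.

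**Keywords** Askey function · Compact support · Cross-covariance · Diagonal dominance · Euclid's hat

## 1 Introduction

Compactly supported positive definite functions produce sparse matrices, which makes them useful both for scattered data interpolation and for spatial statistics. When several quantities are observed over one region, matrix-valued functions are needed. Theorem 1 of Porcu et al. (2013) supplies such a family, whose entries are multiples of the Askey functions $\psi_\alpha(t)=(1-t)_+^\alpha$. Related models for vector-valued random fields (RFs) appear in Du and Ma (2013), Daley et al. (2015) and Emery and Alegría (2021).

The difficult part of that theorem is the positive definiteness of a truncated power in arbitrary dimension. The earlier approaches known to us are the following.

1. *Scale mixtures of Askey functions.* Porcu et al. (2013) combine a beta integral, diagonal dominance and a mixture theorem of Porcu and Zastavnyi (2011). They quote the positive definiteness of $\psi_\alpha(\|\cdot\|)$, so a complete proof must add one of the next two items.

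2. *Positivity of Bessel integrals.* Askey (1973) shows that the Fourier transform is nonnegative; Chapter 6 of Wendland (2005) has a textbook account. For integer exponents one passes to an odd dimension and writes the transform as a Bessel integral. Laplace transforms then identify this integral with an iterated convolution of $1-\cos r$. Gasper (1975) treats real parameters through series of squared Bessel functions. The more general models of Emery and Alegría (2021) rely on positivity theorems for ${}_1F_2$ functions.

3. *Mixtures of Euclid's hat.* The volume common to two equal balls is a positive definite function of the difference of their centres. Gneiting (1999), building on the theory of multiply monotone functions of Williamson (1956), characterizes its scale mixtures and deduces a criterion that refines Askey's. One then checks the convexity of a derivative whose order grows with $d$. See also Letac and Rahman (1986) for a factorization of the Askey function in odd dimensions.

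This note replaces the analysis in items 2 and 3 by one change of variables and the length of one interval. The closest earlier work is Gneiting (1999): the use of overlapping balls, and the existence of ball mixtures for Askey functions, are not new. Our contribution is a parametrization of the balls for which the overlap can be computed directly, with exactly the exponent that the theorem needs. The computation uses the fact that $w\mapsto w-s/w$ pulls symmetric intervals back to intervals whose length does not depend on $s$. This is the classical Cauchy–Schlömilch substitution (see Amdeberhan et al. 2010). The beta integral and the use of diagonal dominance are adapted from Porcu et al. (2013), and both steps are proved here.

Section 2 fixes notation, and Sect. 3 states the overlap formula and the theorem. The Appendix contains the complete proofs, which use none of the results cited above.

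## 2 Notation and discussion

Let $d,m\ge1$ be integers. We write $\|\cdot\|$ for the Euclidean norm, $r_+=\max(r,0)$, and $v^*$ for the conjugate transpose of $v$. The class $\Phi_d^m$ consists of the continuous mappings $\varphi=[\varphi_{ij}]_{i,j=1}^m$ on $[0,\infty)$ for which some $m$-variate Gaussian RF $\mathbf Z$ on $\mathbb R^d$ satisfies

$$\operatorname{Cov}\big(Z_i(x),Z_j(x')\big)=\varphi_{ij}(\|x-x'\|).$$

By Kolmogorov's existence theorem, a continuous $\varphi$ whose values are real symmetric matrices lies in $\Phi_d^m$ if and only if

$$\sum_{k,l=1}^n a_k^*\,\varphi(\|x_k-x_l\|)\,a_l\ \ge\ 0 \tag{1}$$

for all $n\ge 1$, $x_1,\dots,x_n\in\mathbb R^d$ and $a_1,\dots,a_n\in\mathbb C^m$.

### 2.1 The multivariate Askey model

For real coefficients $c_{ij}$, the model of Porcu et al. (2013) is

$$\varphi_{ij}(t)=c_{ij}\,\frac{\Gamma(\nu)\,\Gamma(1+\mu_{ij})}{\Gamma(1+\nu+\mu_{ij})}\,(1-t)_+^{\nu+\mu_{ij}},\qquad t\ge0. \tag{2}$$

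Their statement does not specify a lower bound for the $\mu_{ij}$, while their proof assumes $\mu_{ij}\ge0$. We allow $\mu_{ij}>-1$. This bound cannot be lowered, because (2) is undefined at $\mu_{ij}=-1$. Moreover, for $\nu\ge\frac12d+2$, $c_{11}>0$ and $-2<\mu_{11}<-1$, the variance $\varphi_{11}(0)$ would be negative.

## 3 A direct construction of the model

### 3.1 Askey functions as overlaps

Equip $\Omega=\mathbb R^d\times(0,\infty)$ with the measure $d\lambda=w^{1-d}\,dy\,dw$. For $x\in\mathbb R^d$ and $\beta>0$, put

$$E_\beta(x)=\Big\{(y,w)\in\Omega:\ w^2+\frac{\|y-x\|^2}{w^2}<\beta\Big\}.$$

The section of this set at height $w<\sqrt\beta$ is the ball with centre $x$ and radius $w\sqrt{\beta-w^2}$.

**Lemma A** *There is a constant $K\in(0,\infty)$, depending only on $d$, such that for all $x,x'\in\mathbb R^d$ and $\beta>0$,*

$$\lambda\big(E_\beta(x)\cap E_\beta(x')\big)=K\,\big(\beta-\|x-x'\|\big)_+^{d/2+1}. \tag{3}$$

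The left side of (3) is the inner product of two indicator functions in $L^2(\lambda)$, so the right side is a positive definite kernel.

### 3.2 Validity of the matrix-valued covariance

**Theorem 1** (Porcu et al. 2013, for $\mu_{ij}\ge0$) *Let $\nu\ge\frac12d+2$. Assume that, for $i,j=1,\dots,m$,*

$$-1<\mu_{ii}\le\mu_{ij}=\mu_{ji},\qquad c_{ij}=c_{ji},\qquad c_{ii}\ge\sum_{j\ne i}|c_{ij}|.$$

*Then the mapping $\varphi$ in (2) belongs to $\Phi_d^m$.*

The case $m=1$ already says that $\psi_\alpha\in\Phi_d^1$ for every $\alpha>\frac12d+1$. Any complete proof must therefore establish a form of Askey's theorem, and here Lemma A does so. The lemma does not reach the sharp scalar exponent $\frac12(d+1)$, which Theorem 1 does not require.

## Appendix

### The proofs

**Proof of Lemma A.** Let $t=\|x-x'\|$. Rigid motions in $y$ preserve $\lambda$, so we may take $x=(t/2,0,\dots,0)$ and $x'=-x$. Substitute $y=(u,wz)$ with $u\in\mathbb R$ and $z\in\mathbb R^{d-1}$, omitting $z$ if $d=1$. Then $d\lambda=du\,dz\,dw$.

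A point lies in both sets exactly when it satisfies the inequality for the farther of the two centres. With $s=|u|+t/2$, that inequality is $w^2+s^2/w^2+\|z\|^2<\beta$. Completing the square turns it into

$$\Big(w-\frac sw\Big)^2<\beta-t-2|u|-\|z\|^2 .$$

We have $s>0$ outside the null set $\{u=0\}$. For $s,h>0$, the set $\{w>0:|w-s/w|<h\}$ is the interval with endpoints $\frac12\big(\sqrt{h^2+4s}\pm h\big)$, so its length is $h$. Integrating first in $w$ therefore gives

$$\lambda\big(E_\beta(x)\cap E_\beta(x')\big)=\int_{\mathbb R^{d-1}}\int_{\mathbb R}\big(\beta-t-2|u|-\|z\|^2\big)_+^{1/2}\,du\,dz .$$

This vanishes if $\beta\le t$. If $\beta>t$, rescale $u$ by $\beta-t$ and $z$ by $\sqrt{\beta-t}$. This extracts $\beta-t$ to the power $\frac12+1+\frac12(d-1)=\frac12d+1$ and leaves the constant

$$K=\int_{\mathbb R^{d-1}}\int_{\mathbb R}\big(1-2|u|-\|z\|^2\big)_+^{1/2}\,du\,dz\in(0,\infty).\qquad\square$$

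**Proof of Theorem 1.** Put $p=\frac12d+1$ and $\delta=\nu-1-p\ge0$. For $b>-1$ and $t\ge0$,

$$\int_0^1(\beta-t)_+^{p}\,(1-\beta)^{b}\,d\beta=\frac{\Gamma(p+1)\,\Gamma(b+1)}{\Gamma(p+b+2)}\,(1-t)_+^{p+b+1}.$$

Indeed, both sides vanish for $t\ge1$, and for $t<1$ the substitution $\beta=t+(1-t)r$ gives Euler's beta integral. Taking $b=\mu_{ij}+\delta$, so that $p+b+1=\nu+\mu_{ij}$, we obtain

$$\varphi(t)=\frac{\Gamma(\nu)}{\Gamma(p+1)}\int_0^1(\beta-t)_+^p\,G(\beta)\,d\beta, \tag{4}$$

where

$$G_{ij}(\beta)=c_{ij}\,g_\beta(\mu_{ij}),\qquad g_\beta(\mu)=\frac{\Gamma(1+\mu)}{\Gamma(1+\mu+\delta)}\,(1-\beta)^{\mu+\delta}.$$

Fix $\beta\in(0,1)$. The gamma ratio equals $1$ if $\delta=0$, and equals $\Gamma(\delta)^{-1}\int_0^1r^\mu(1-r)^{\delta-1}dr$ if $\delta>0$. Hence $g_\beta$ is positive and nonincreasing on $(-1,\infty)$. By the hypotheses, the real symmetric matrix $G=G(\beta)$ then satisfies

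$$G_{ii}\ \ge\ \sum_{j\ne i}|c_{ij}|\,g_\beta(\mu_{ii})\ \ge\ \sum_{j\ne i}|G_{ij}| .$$

Since $2|v_i||v_j|\le|v_i|^2+|v_j|^2$, it follows that

$$v^*Gv\ \ge\ \sum_{i=1}^m\Big(G_{ii}-\sum_{j\ne i}|G_{ij}|\Big)|v_i|^2\ \ge\ 0,\qquad v\in\mathbb C^m. \tag{5}$$

Given $x_k$ and $a_k$ as in (1), define $S_\beta=\sum_{k=1}^n a_k\mathbf 1_{E_\beta(x_k)}$, a function from $\Omega$ to $\mathbb C^m$. Expanding the finite sums and using (3), (4) and (5), we find

$$\sum_{k,l=1}^n a_k^*\,\varphi(\|x_k-x_l\|)\,a_l=\frac{\Gamma(\nu)}{K\,\Gamma(p+1)}\int_0^1\!\!\int_\Omega S_\beta^*\,G(\beta)\,S_\beta\;d\lambda\,d\beta\ \ge\ 0 .$$

Every term is integrable, because $\lambda(E_\beta(x))\le K$ for $\beta<1$ and $\mu_{ij}+\delta>-1$. Thus (1) holds. As $\varphi$ is continuous with real symmetric values, $\varphi\in\Phi_d^m$. $\square$
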